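# Strong Convexity Characterizes Coverage-Free Fast Rates in $f$-Divergence-Regularized Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline contextual bandits, an $f$-divergence regularizer with strongly convex $f$ removes the need for a coverage assumption (Zhao et al., 2026a). We show that this persists in arbitrary sequential decision problems, and we identify exactly which regularizers have this property. Let the divergence be taken between trajectory laws with weight $1/\eta$, and let $\alpha=\inf f''$. From $n$ episodes of the reference policy, one can compete with the best of any $N$ policies up to expected error $80\eta\log N/(\alpha n)$. This holds in every environment, including partially observed ones. It needs no coverage, realizability or bounded-ratio assumption, and it does not involve the horizon. For every $f$ the bound is asymptotically optimal up to an absolute constant, so the rate $1/n$ is attainable if and only if $f$ is strongly convex. The proof shows that the optimal regularized value is smooth relative to Shannon entropy. As a result, planning in a learned model loses at most a multiple of the model's excess log loss on reference data. We also find the minimax rates of the power divergences of order $p>0$, $p\ne1$, and prove that no $f$ achieves the fast rate when the divergence is charged step by step.

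## 1 Introduction

Offline reinforcement learning (RL) and language model fine-tuning often trade reward against distance from a reference policy $\pi^{\rm ref}$. If $P^\pi$ is the law of an episode under $\pi$ and $R\in[0,1]$ is the total reward, the objective is

$$J(\pi)=\mathbb E_\pi[R]-\eta^{-1}D_f\big(P^\pi\,\|\,P^{\pi^{\rm ref}}\big).\tag{1.1}$$

For reverse Kullback–Leibler (KL) divergence, the chain rule turns (1.1) into the usual per-step penalty. For one step, or for deterministic transitions with a whole response viewed as one action, it is the contextual bandit objective of Zhao et al. (2026a).

Those authors asked how much coverage such objectives require, and found two regimes. With KL, the sample complexity scales with single-policy concentrability. With $\alpha$-strongly convex $f$ and a realizable reward class of size $N$, it is $\tilde\Theta(\eta\log N/(\alpha\epsilon))$, and no pessimism is needed.

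The second regime might appear special to bandits. There the optimal density ratio is at most $1+\eta/\alpha$, so the regularizer itself enforces coverage. With stochastic transitions, the optimal policy can visit a state arbitrarily more often than $\pi^{\rm ref}$ does, for every $f$ and every $\eta$ (Lemma A.2). For KL, A. Liu (2026) showed that this effect destroys the $1/\epsilon$ rate. We therefore ask:

> *For which $f$ can (1.1) be optimized at rate $1/n$ from reference data alone, whatever the environment and the horizon?*

The answer is exactly the strongly convex ones, and for these the bandit rate is unchanged up to an absolute constant.

**Table 1.** Sample complexity for regularized objectives. $D^2_{\pi^*}$ and $C^*$ are coverage coefficients. The fourth and last rows show only the dependence on $\epsilon$.

| Work | Environment | Regularizer | Assumes | Samples |
|---|---|---|---|---|
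| Zhao et al. (2026a) | bandit | KL | realizability, coverage | $\tilde O(\eta D^2_{\pi^*}\log N/\epsilon)$ |
| Zhao et al. (2026a) | bandit | strongly convex $f$ | realizability | $\tilde\Theta(\eta\log N/(\alpha\epsilon))$ |
| Hao et al. (2026) | tabular MDP | KL | coverage | $\tilde O(\eta H^7SAC^*/\epsilon)$ |
| A. Liu (2026) | tabular MDP | KL | small $\eta$ | $\epsilon^{-1-\Theta(\eta)}$ |
| This work | arbitrary | strongly convex $f$ | – | $\Theta(\eta\log N/(\alpha\epsilon))$ |
| This work | arbitrary | any other $f$ | – | $\omega(1/\epsilon)$ |
| This work | arbitrary | any stepwise $f$ | – | $\Omega(\epsilon^{-1-c})$, $c>0$ |

### 1.1 Contributions

- **A coverage-free simulation inequality.** If $f$ is $\alpha$-strongly convex, an optimal policy of any model $Q$ is $80(\eta/\alpha)\mathsf{KL}(P\|Q)$-optimal in the true environment $P$. The KL divergence is measured under the reference policy only (Theorem 2.2).
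- **The minimax rate and its converse.** Competing with an arbitrary class of $N$ policies costs at most $80\eta\log N/(\alpha n)$. A lower bound for each individual $f$ shows that $\inf f''$ is the right constant (Theorems 2.3 and 2.4).
- **Other regularizers.** We give an explicit algorithm with a high-probability guarantee, sharp rates for power divergences, and an impossibility result for stepwise penalties (Theorems 3.1–3.3).

### 1.2 Key Related Work

**Regularized offline learning.** The bandit results of Zhao et al. (2026a) were sharpened for tabular KL by Ji et al. (2026) and extended to forward KL by Zhao et al. (2026b). For tabular Markov decision processes (MDPs), Hao et al. (2026) and A. Liu (2026) obtain fast KL-regularized rates under concentrability. With function approximation, H. Liu et al. (2026) and Cao et al. (2026) also work under coverage conditions.

Closest to our question is A. Liu's treatment of reference data without a coverage assumption, which gives polynomial rates for KL. Our lower bounds adapt the go/quit chain that appears there. To our knowledge, no horizon-free $1/n$ rate without coverage was known under stochastic transitions.

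**Second-moment penalties.** Penalizing importance weights is a standard route to *unregularized* guarantees of order $n^{-1/2}$ (Swaminathan and Joachims, 2015; Metelli et al., 2018; Huang et al., 2025). Our problem resembles least-squares aggregation of such weights. The difficulty is that the weights are unbounded, and a clipped weight no longer corresponds to a policy.

**Borrowed tools.**

- Van Erven et al. (2012) relate fast rates to curvature relative to entropy.
- Our passage from an information inequality to an algorithm follows Lattimore and György (2021).
- The martingale estimates are discrete versions of the John–Nirenberg and Fefferman–Émery inequalities (see Delbaen and Tang, 2010).
- The last step of Algorithm 3 is a variant of the star and midpoint estimators (Audibert, 2007; Kanade et al., 2024).

We prove the versions that we use.

**Notation.** We write $x_+=\max\{x,0\}$ and $\mathbb E_n$ for the sample average. The negative entropy is $\varphi(P)=\sum_zP(z)\log P(z)$. For a class size $N\ge2$, we put $d=\lfloor\log_2N\rfloor$.

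## 2 Strongly Convex Regularization in Sequential Problems

### 2.1 Problem Setup

The observation set $\mathcal S$, action set $\mathcal A$ and horizon $H$ are finite but arbitrary. An episode is $z=(s_1,a_1,\dots,s_H,a_H,R)$ with $R\in[0,1]$. Replacing $R$ by a Bernoulli draw with mean $R$ changes no policy's value, so we take $R\in\{0,1\}$ and write $s_{H+1}=R$.

Let $x_h=(s_1,a_1,\dots,s_h)$. A policy draws $a_h\sim\pi(\cdot|x_h)$. An environment draws $s_h$ from an arbitrary law that may depend on the whole past, which includes partially observed MDPs. The reference policy is known and has full support. The data are $n$ independent episodes of $\pi^{\rm ref}$.

**Assumption 2.1.** The function $f:[0,\infty)\to\mathbb R$ is continuous, strictly convex, and twice continuously differentiable on $(0,\infty)$, with $f(1)=f'(1)=0$.

This assumption is in force throughout. The normalization $f'(1)=0$ does not change $D_f$. We write $\alpha=\inf_{x>0}f''(x)$, so $f$ is strongly convex exactly when $\alpha>0$.

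**Environments.** We identify an environment with the law $P$ of $z$ under $\pi^{\rm ref}$. These laws form a polytope $\mathcal P$, defined by the equations $P(x_h,a)=\pi^{\rm ref}(a|x_h)P(x_h)$.

**Policies.** We identify a policy with its ratio process $W_h=\prod_{k\le h}\pi(a_k|x_k)/\pi^{\rm ref}(a_k|x_k)$, and write $W=W_H$. It satisfies

$$W_0=1,\qquad W_h\ge0,\qquad\sum_a\pi^{\rm ref}(a|x_h)W_h(x_h,a)=W_{h-1}.\tag{2.1}$$

Conversely, any solution of (2.1) is the ratio process of the policy $\pi^{\rm ref}W_h/W_{h-1}$, defined arbitrarily where $W_{h-1}=0$. Policies thus form a polytope $\mathcal W$ that does not depend on the environment. This is the sequence form of von Stengel (1996).

The objective (1.1) becomes

$$J_P(W)=\mathbb E_P\big[RW-\eta^{-1}f(W)\big],\qquad J^*(P)=\max_{W\in\mathcal W}J_P(W).$$

It is linear in $P$ and concave in $W$. For a policy class $\Pi$ with ratios $W^\pi$, the minimax risk is

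$$\mathrm{Risk}_n(N)=\sup_{\substack{H,\mathcal S,\mathcal A,\pi^{\rm ref}\\ |\Pi|\le N}}\ \inf_{\widehat W}\ \sup_{P\in\mathcal P}\ \mathbb E\Big[\max_{\pi\in\Pi}J_P(W^\pi)-J_P(\widehat W)\Big].$$

The output may lie outside $\Pi$, and $\Pi$ need not contain an optimal policy.

### 2.2 Algorithms

Suppose $\alpha>0$ and put $c=80\eta/\alpha$. Neither algorithm uses pessimism.

> **Algorithm 1 (plug-in).** Fit a model $Q\in\mathcal P$ to the data. Output a maximizer $W_Q$ of $J_Q$.

> **Algorithm 2 (policy aggregation).** Let $\nu_1$ be uniform on $\Pi$. For $i=1,\dots,n+1$:
>
> 1. Find $W^{(i)}\in\mathcal W$ and positive probability vectors $q_i(\cdot|z)$ on $\Pi$ such that
> $$J_P(W^\pi)-J_P(W^{(i)})\le c\,\mathbb E_{z\sim P}\log\frac{q_i(\pi|z)}{\nu_i(\pi)}\quad\text{for all }\pi\in\Pi,\ P\in\mathcal P.\tag{2.2}$$
> 2. If $i\le n$, read episode $z_i$ and set $\nu_{i+1}=q_i(\cdot|z_i)$.
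>
> Output $\widehat W=\frac1{n+1}\sum_iW^{(i)}$.

Step 1 is a convex feasibility problem, and we prove that it always has a solution. Its size grows with the history tree, so Algorithm 2 is not computationally efficient. Algorithm 3 in Section 3 is explicit and loses only logarithmic factors.

### 2.3 Theoretical Results

**Theorem 2.2.** *If $\alpha>0$, then $c\varphi-J^*$ is convex on $\mathcal P$. Moreover, for all $P,Q\in\mathcal P$ and every maximizer $W_Q$ of $J_Q$,*

$$J^*(P)-J_P(W_Q)\le\frac{80\eta}{\alpha}\,\mathsf{KL}(P\|Q).$$

By the chain rule, $\mathsf{KL}(P\|Q)$ is the model's total excess log loss for predicting observations along reference episodes. Any KL guarantee for density estimation therefore becomes a guarantee for policy learning.

For example, let $\mathcal M\subset\mathcal P$ be a finite model class. The progressive mixture estimator satisfies $\mathbb E\,\mathsf{KL}(P\|Q)\le\min_{M\in\mathcal M}\mathsf{KL}(P\|M)+\log|\mathcal M|/(n+1)$ (see Yang and Barron, 1999). Algorithm 1 then has expected suboptimality at most $c$ times this quantity.

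The next theorem needs no model at all.

**Theorem 2.3.** *If $\alpha>0$, then Algorithm 2 is well defined, and in every environment*

$$\max_{\pi\in\Pi}J_P(W^\pi)-\mathbb E\,J_P(\widehat W)\le\frac{80\,\eta\log|\Pi|}{\alpha(n+1)}.$$

Take $H=1$ and let $\Pi$ consist of the optimal policies of a reward class. For finite classes and bounded rewards, this recovers Theorem 3.2 of Zhao et al. (2026a).

**Theorem 2.4.** *For every $f$, every $\eta>0$ and every $N\ge2$,*

$$\liminf_{n\to\infty}\,n\,\mathrm{Risk}_n(N)\ge\frac{\eta d}{196\,\alpha},$$

*where the right side is $+\infty$ if $\alpha=0$. For $f(x)=\alpha(x-1)^2/2$, the bound $\mathrm{Risk}_n(N)\ge\eta d/(196\alpha n)$ holds for all $n\ge(2+\eta/\alpha)d$. Both bounds hold on two-action MDPs with known transitions, with an optimal policy in $\Pi$.*

Together, the last two theorems give the characterization.

**Corollary 2.5.** *Fix $\eta>0$ and $N\ge2$. Then $\mathrm{Risk}_n(N)=O(1/n)$ if and only if $f$ is strongly convex. In that case, for all large $n$, it equals $\eta\log N/(n\inf f'')$ up to absolute constants.*

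**Remark 2.6.** This necessity cannot be seen in bandits. There the optimal ratio satisfies $|f'(W)|\le\eta$, so only the curvature of $f$ on that range matters. In a sequential problem the optimal ratio can be steered to any prescribed value, and an adversary can place the hard decision where $f$ is flattest.

### 2.4 Proof Overview of Theorem 2.2

Zhao et al. (2026a) bound the curvature of the optimal value as a function of the reward. We bound its curvature as a function of the whole environment.

Let $\mathcal G_h$ be generated by $(x_h,a_h)$, with $\mathcal G_0$ trivial and $\mathcal G_{H+1}$ generated by $z$. The central object is the residual $U=\eta R-f'(W_Q)$. It has no horizon-free uniform bound, but its conditional variance does.

**Lemma 2.7.** *Suppose $Q$ has full support and $W_Q>0$. Then $U_h=\mathbb E_Q[U|\mathcal G_h]$ does not depend on $a_h$, and $\mathrm{Var}_Q(U|\mathcal G_h)\le20\eta^2$ for all $h$.*

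Now perturb $Q$ to $(1+t\sigma)Q$. The martingale $U_h$ acquires a drift, which to first order is $t$ times its predictable covariation with the score $\sigma$. Strong convexity bounds the loss of $W_Q$ by the second moment of this drift. Lemma 2.7 bounds that moment, to leading order, by $80\eta^2t^2\,\mathbb E\sigma^2$, with no factor of $H$. Finally, the Fisher information $\mathbb E\sigma^2$ is the second derivative of $\varphi$.

Convexity of $c\varphi-J^*$ has a useful interpretation. Knowing which of several environments is true is worth at most $c$ times the information that one episode carries about it. Condition (2.2) is the minimax dual of this statement.

## 3 General $f$-Divergence Regularization

### 3.1 Problem Setup

We now allow $\alpha=0$. For an integer $K\ge1$, let $I_K$ be the closure of $\{x>0:|f'(x)|\le2\eta K\}$, and put

$$\alpha_K=\inf\{f''(x):x\in I_K,\ x>0\}\ge\alpha.$$

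We also consider the other common way of extending the bandit objective:

$$J^{\rm step}(\pi)=\mathbb E_\pi\Big[R-\eta^{-1}\sum_hD_f\big(\pi(\cdot|x_h)\,\|\,\pi^{\rm ref}(\cdot|x_h)\big)\Big].$$

Its minimax risk is denoted by $\mathrm{Risk}^{\rm step}_n(N)$.

### 3.2 Algorithm and Main Results

Write $\ell_W=f(W)-\eta RW$.

> **Algorithm 3 (cap and aggregate).**
>
> 1. Replace each $W^\pi$ by the capped policy of Lemma 3.4 below. Call the resulting set $\mathcal V$.
> 2. Choose $\overline W\in\arg\min_{W\in\mathcal V}\mathbb E_n\ell_W$.
> 3. Among the midpoints $V=(\overline W+W)/2$ with $W\in\mathcal V$, output a minimizer $\widehat W$ of $\mathbb E_n[\ell_V+\frac{\alpha_K}4(V-\overline W)^2]$.

Given the capping thresholds, this takes $O(nNKH|\mathcal A|)$ arithmetic operations and policy queries.

**Theorem 3.1.** *Suppose $\alpha_K>0$ and $|\Pi|\le N$. In every environment, with probability at least $1-\delta$, Algorithm 3 satisfies*

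$$\max_{\pi\in\Pi}J_P(W^\pi)-J_P(\widehat W)\le2^{1-K}+\frac{20\,\eta(2K+1)^2\log(N^2/\delta)}{\alpha_Kn}.$$

*In addition, $\mathrm{Risk}_n(N)\le2^{1-K}+80\eta\log N/(\alpha_Kn)$.*

For strongly convex $f$, the choice $K=\lceil\log_2(2n)\rceil$ gives the fast rate with high probability, up to a factor $\log^2n$.

The next theorem shows how the rate degrades on either side of the $\chi^2$-divergence, which is the case $p=2$.

**Theorem 3.2.** *Let $f''(x)=x^{p-2}$ with $p>0$ and $p\ne1$, and put $m=n/\log N$. For $m\ge m_0(p,\eta)$, up to constants depending only on $p$ and $\eta$,*

$$\mathrm{Risk}_n(N)\asymp\begin{cases}1,&0<p<1,\\ m^{-1}(\log m)^{(2-p)/(p-1)},&1<p\le2,\\ m^{-p/(2p-2)},&p>2.\end{cases}$$

For KL, which is $p=1$, Theorem 3.1 gives $O_\eta(m^{-1/(1+3\eta)})$. This has the same form as the tabular bound of A. Liu (2026), and we do not optimize it.

**Theorem 3.3.** *For every $f$ and $\eta>0$, there are $\theta\in(0,1)$ and $c_0>0$ such that $\mathrm{Risk}^{\rm step}_n(N)\ge c_0(d/n)^\theta$ for all $n\ge d$. This holds on MDPs of horizon $O(1+\log(n/d))$, with an optimal policy in $\Pi$.*

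In particular, a per-step $\chi^2$ penalty does not inherit the bandit guarantee, whereas a trajectory-level $\chi^2$ penalty does.

### 3.3 Proof Overview of Theorem 3.1

The main step replaces any policy by one with bounded ratios, without knowing the environment.

**Lemma 3.4.** *For every $W\in\mathcal W$ there is an explicit $\widetilde W\in\mathcal W$ with values in $I_K$ such that $J_P(\widetilde W)\ge J_P(W)-2^{1-K}$ for all $P\in\mathcal P$ simultaneously.*

The capped policy reverts to $\pi^{\rm ref}$ once $|f'(W_h)|$ reaches a random level. Stopping at one level may forfeit reward, but it saves the penalty for passing the next level. With geometric probabilities on the levels, these two terms telescope. What remains is aggregation with a bounded, strongly convex loss.

## 4 Conclusion and Future Work

Strong convexity, which Zhao et al. (2026a) introduced as a sufficient condition in bandits, is necessary and sufficient for coverage-free fast rates in sequential problems. The divergence must be taken between trajectory laws. Under this condition, long horizons, partial observability and misspecification of the policy class cost only an absolute constant.

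Our log-free bound for policy classes holds in expectation and uses an inefficient algorithm. We have not determined the optimal high-probability rate, or whether an efficient method can avoid the logarithms. We also assume that the reference policy is known.

## A Missing Proofs from Section 2

### A.1 Proof of Lemma 2.7

Write $W=W_Q$ and $W_{H+1}=W_H$. All expectations are under $Q$, and $\mathbb E_h$ denotes conditioning on $\mathcal G_h$.

**Step 1: first-order condition.** Fix $h$, $x$ and $a$, and put

$$\Delta=\mathbf 1\{x_h=x\}\big(\mathbf 1\{a_h=a\}-\pi^{\rm ref}(a|x)\big).$$

Since $W>0$, we have $W+t\Delta\in\mathcal W$ for small $|t|$. Optimality gives $\mathbb E[U\Delta]=0$, that is, $\mathbb E[U|x_h,a_h]=\mathbb E[U|x_h]$. So $U_h$ is a function of $x_h$.

By (2.1), it follows that $\mathbb E_h[W_{h+1}U_{h+1}]=W_hU_h$. Hence

$$\mathrm{Cov}(W,U\,|\,\mathcal G_h)=0.\tag{A.1}$$

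**Step 2: bounded increments.** We claim that

$$X_h^+=U_h+f'(W_h)\quad\text{and}\quad X_h^-=U_h+f'(W_{h-1})$$

lie in $[0,\eta]$. At $h=H+1$ both equal $\eta R$. Going backward, $X_h^+=\mathbb E_hX_{h+1}^-$. Also, $W_{h-1}$ is an average of the values $W_h(x_h,a)$, the function $f'$ is increasing, and $U_h$ does not depend on $a$. So $X_h^-$ lies between the smallest and largest values of $X_h^+(x_h,a)$. This proves the claim, and therefore

$$|U_h-U_{h-1}|=|X_h^--X_{h-1}^+|\le\eta.\tag{A.2}$$

**Step 3: mean oscillation.** We show that

$$\mathbb E_h|U-U_h|\le2\eta.\tag{A.3}$$

Work conditionally on an atom of $\mathcal G_h$. If $W$ is constant there, then $U$ is $\eta R$ plus a constant, and (A.3) is immediate. Otherwise, (A.1) reads

$$\int_0^\infty\mathrm{Cov}(\mathbf 1\{W>v\},U)\,dv=0.$$

The integrand vanishes outside the range of $W$. So for some $v>0$, the event $E=\{W>v\}$ has probability in $(0,1)$ and satisfies $\mathrm{Cov}(\mathbf 1_E,U)\ge0$.

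Put $Y=U+f'(v)$. Then $Y\le\eta$ on $E$ and $Y\ge0$ on $E^c$. The sign of the covariance gives

$$0\le\mathbb E[Y|E^c]\le\mathbb EY\le\mathbb E[Y|E]\le\eta.$$

Consequently $\mathbb E(Y-\mathbb EY)_+\le\eta\Pr(E)+\mathbb E[Y|E^c]\Pr(E^c)\le\eta$. Doubling gives (A.3).

**Step 4: variance.** Let $\beta<\infty$ be the largest value of $\mathrm{Var}(U|\mathcal G_h)$ over all $h$ and all atoms. Fix $h\le H$. Let $\tau$ be the first $k>h$ with $|U_k-U_h|>4\eta$, or $H+1$ if there is none.

By (A.2), $|U_\tau-U_h|\le5\eta$. By (A.3) and Jensen's inequality, $\mathbb E_h|U_\tau-U_h|\le2\eta$. So the threshold is crossed with conditional probability at most $1/2$. If it is not crossed, then $\mathrm{Var}(U|\mathcal G_\tau)=0$. Hence

$$\mathrm{Var}(U|\mathcal G_h)=\mathbb E_h(U_\tau-U_h)^2+\mathbb E_h\mathrm{Var}(U|\mathcal G_\tau)\le10\eta^2+\beta/2.$$

Taking the maximum gives $\beta\le20\eta^2$. ∎

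### A.2 Proof of Theorem 2.2

We first prove convexity. Adding $\varepsilon(x\log x-x+1)$ to $f$ preserves $f''\ge\alpha$. It changes $J^*$ by a uniformly vanishing amount as $\varepsilon\to0$, because $\mathcal W$ is bounded. So we may assume $f'(0+)=-\infty$. By continuity, it suffices to consider environments of full support.

For such a $Q$, the optimum $W_Q$ is positive. Otherwise, moving it toward the constant ratio $1$ would increase $J_Q$ with infinite slope. Lemma 2.7 therefore applies. Put $\xi_h=U_h-U_{h-1}$ for $1\le h\le H+1$.

**Step 1: the loss is controlled by a drift.** For $P$ of full support, define

$$A^P=\sum_h\mathbb E_P[\xi_h|\mathcal G_{h-1}].$$

Each $\xi_h$ is a function of $x_h$, and the law of $s_h$ given $\mathcal G_{h-1}$ does not depend on the policy. Hence $U-A^P$ has mean $U_0$ under every policy in the environment $P$. In other words, $\mathbb E_P[W(U-A^P)]=U_0$ for all $W\in\mathcal W$.

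With $\Delta=W-W_Q$, strong convexity now gives

$$\eta\big(J_P(W)-J_P(W_Q)\big)\le\mathbb E_P\Big[U\Delta-\frac\alpha2\Delta^2\Big]=\mathbb E_P\Big[A^P\Delta-\frac\alpha2\Delta^2\Big]\le\frac{\mathbb E_P(A^P)^2}{2\alpha}.\tag{A.4}$$

**Step 2: linearization.** Let $P_t=(1+t\sigma)Q$ be a line in $\mathcal P$ through $Q$. Put $\sigma_h=\mathbb E_Q[\sigma|\mathcal G_h]$ and $e_h=\sigma_h-\sigma_{h-1}$. Bayes' rule gives

$$\mathbb E_{P_t}[\xi_h|\mathcal G_{h-1}]=\frac{t\,\mathbb E_Q[\xi_he_h|\mathcal G_{h-1}]}{1+t\sigma_{h-1}}.$$

The sample space is finite, so

$$\mathbb E_{P_t}(A^{P_t})^2=t^2\,\mathbb E_QA^2+o(t^2),\qquad A=\sum_h\mathbb E_Q[\xi_he_h|\mathcal G_{h-1}].$$

**Step 3: bounding the covariation.** Expectations in this step are under $Q$. Let

$$u_h=\mathbb E[\xi_h^2|\mathcal G_{h-1}],\qquad v_h=\mathbb E[e_h^2|\mathcal G_{h-1}],\qquad S_h=\sum_{k\le h}\sqrt{u_kv_k},$$

and put $S=S_{H+1}$. Then $|A|\le S$, and $S_h$ is $\mathcal G_{h-1}$-measurable.

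Lemma 2.7 gives $\mathbb E[\sum_{h\ge k}u_h|\mathcal G_{k-1}]\le20\eta^2$. Therefore

$$\mathbb E\sum_hS_h^2u_h=\mathbb E\sum_k(S_k^2-S_{k-1}^2)\sum_{h\ge k}u_h\le20\eta^2\,\mathbb ES^2.$$

Since $\mathbb E\sum_hv_h=\mathbb E\sigma^2$, the Cauchy–Schwarz inequality yields

$$\mathbb ES^2\le2\,\mathbb E\sum_hS_h\sqrt{u_hv_h}\le2\sqrt{20\eta^2\,\mathbb ES^2\cdot\mathbb E\sigma^2}.$$

Thus $\mathbb EA^2\le80\eta^2\,\mathbb E\sigma^2$.

**Step 4: convexity.** Combining (A.4) with Steps 2 and 3,

$$J^*(P_t)\le J_{P_t}(W_Q)+\tfrac12ct^2\,\mathbb E_Q\sigma^2+o(t^2).$$

The first term on the right is affine in $t$ and equals $J^*(Q)$ at $t=0$. The second derivative of $\varphi(P_t)$ at $0$ is $\mathbb E_Q\sigma^2$. Hence $g(t)=c\varphi(P_t)-J^*(P_t)$ satisfies

$$\liminf_{t\to0}\frac{g(t)+g(-t)-2g(0)}{t^2}\ge0.$$

The same holds at every interior point of every segment of full-support environments. A continuous function with this property is convex. Indeed, after adding $\varepsilon t^2$ and subtracting any affine function, it has no interior local maximum.

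**Step 5: the plug-in bound.** We return to the original $f$ and take any $P,Q$ with $\mathsf{KL}(P\|Q)<\infty$. Then $Q_t=Q+t(P-Q)$ lies in $\mathcal P$ for $t\in[-t_0,1]$, for some $t_0>0$. The function

$$G(t)=c\,\mathsf{KL}(Q_t\|Q)-\big[J^*(Q_t)-J_{Q_t}(W_Q)\big]$$

differs from $(c\varphi-J^*)(Q_t)$ by an affine function, so it is convex.

We have $G(0)=0$ and $G(-t)\le c\,\mathsf{KL}(Q_{-t}\|Q)=O(t^2)$. Convexity gives $G(1)\ge-G(-t)/t$ for small $t>0$. Letting $t\downarrow0$ shows that $G(1)\ge0$. ∎

### A.3 Proof of Theorem 2.3

We use Sion's (1958) theorem in the following form. Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex. Suppose a real function on $\mathcal X\times\mathcal Y$ is lower semicontinuous and quasi-convex in $x$, and upper semicontinuous and quasi-concave in $y$. Then $\min_x\sup_y=\sup_y\min_x$.

**Feasibility of (2.2).** Fix a positive probability vector $\nu$. Let $\mathcal X$ consist of the pairs $(W,q)$, where $W\in\mathcal W$ and each $q(\cdot|z)$ is a probability vector on $\Pi$. Let $\mathcal Y$ consist of the full-support laws $\Lambda(\pi,z)=\lambda(\pi)P_\pi(z)$ with every $P_\pi\in\mathcal P$. This set is convex, because the equations defining $\mathcal P$ are homogeneous and linear. Define

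$$F(W,q;\Lambda)=\sum_\pi\lambda(\pi)\Big[J_{P_\pi}(W^\pi)-J_{P_\pi}(W)-c\,\mathbb E_{P_\pi}\log\frac{q(\pi|z)}{\nu(\pi)}\Big].$$

In $(W,q)$, this function is convex and lower semicontinuous. In $\Lambda$, it is either linear or identically $+\infty$. So Sion's theorem applies to $\arctan F$.

Given $\Lambda$, let $\overline P=\sum_\pi\lambda(\pi)P_\pi$. Choose $W=W_{\overline P}$ and $q(\pi|z)=\Lambda(\pi,z)/\overline P(z)$. Then

$$F\le\Big[\sum_\pi\lambda(\pi)J^*(P_\pi)-J^*(\overline P)\Big]-c\Big[\sum_\pi\lambda(\pi)\varphi(P_\pi)-\varphi(\overline P)\Big]-c\,\mathsf{KL}(\lambda\|\nu).$$

This is at most $0$ by Theorem 2.2. Hence a single pair $(W,q)$ has $F\le0$ for all $\Lambda\in\mathcal Y$. In particular, $q$ is positive. Letting $\Lambda$ tend to $\delta_\pi\otimes P$ gives (2.2).

**Risk bound.** For the analysis, draw an extra episode $z_{n+1}$ and use it to define $\nu_{n+2}$. Since $z_i$ is independent of $(W^{(i)},q_i,\nu_i)$, condition (2.2) gives, for every $\pi\in\Pi$,

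$$\sum_{i=1}^{n+1}\mathbb E\big[J_P(W^\pi)-J_P(W^{(i)})\big]\le c\,\mathbb E\log\frac{\nu_{n+2}(\pi)}{\nu_1(\pi)}\le c\log|\Pi|.$$

Divide by $n+1$ and use the concavity of $J_P$. ∎

### A.4 Proof of Theorem 2.4

A *test state* has two actions and a uniform reference policy. Each action ends the episode with a Bernoulli$(1/2)$ reward. Episodes that end early are padded with absorbing states.

**Lemma A.1.** *Suppose an MDP has a test state that $\pi^{\rm ref}$ reaches with probability $\rho>0$. Put*

$$\gamma=\tfrac17\min\big\{1,\sqrt{d/(n\rho)}\big\}.$$

*Suppose that changing the two mean rewards to $1/2+\gamma$ and $1/2-\gamma$, in either order, raises the optimal value by at least $\Delta\ge0$. Then the minimax risk is at least $\Delta/2$. This holds for both $J$ and $J^{\rm step}$.*

*Proof.* Let the first observation select one of $d$ copies of the MDP uniformly at random. A vector $\omega\in\{\pm1\}^d$ specifies the better test action in each copy. Let $\Pi$ contain an optimal policy for each $\omega$.

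For any policy, let $L_j^\pm\ge0$ be its suboptimality in copy $j$ when $\omega_j=\pm1$. The objective is affine in the mean rewards, so the policy's two values average to its value in the unperturbed MDP. Hence $L_j^++L_j^-\ge2\Delta$.

Suppose $\omega$ and $\omega'$ differ only at $j$, with $\omega_j=1$. The KL divergence between their data laws is at most

$$\frac{n\rho}d\cdot\frac{4\gamma^2}{1/4-\gamma^2}\le\frac{16}{45}.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Thus $\mathbb E_\omega L_j^++\mathbb E_{\omega'}L_j^-\ge\Delta$. Average over $\omega$ and $j$. ∎

**Lemma A.2.** *Let $K\ge0$, and let $1=w_0,w_1,\dots,w_K=w$ and $v_1,\dots,v_K$ be positive numbers. Suppose $w_{k-1}=\beta_kw_k+(1-\beta_k)v_k$ with $\beta_k\in(0,1)$, and*

$$|f'(w_k)-f'(w_{k-1})|\le\eta/4,\qquad|f'(v_k)-f'(w_{k-1})|\le\eta/2.$$

*Then there is an MDP with a test state at which an optimal policy has ratio $w$, and $\rho\ge\prod_k(\beta_k/2)$. With $\gamma$ as in Lemma A.1,*

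$$\mathrm{Risk}_n(N)\ge\frac\rho2\max_{0\le u\le w}\Big[\gamma u-\frac{f(w+u)+f(w-u)-2f(w)}{2\eta}\Big].\tag{A.5}$$

*Proof.* Put $\delta_k=f'(w_k)-f'(w_{k-1})$. Stage $k\le K$ has two actions, and $\pi^{\rm ref}$ chooses *go* with probability $\beta_k$.

- *Quit* ends the episode with mean reward $1/2+(f'(v_k)-f'(w_{k-1}))/\eta$.
- *Go* ends the episode with probability $2|\delta_k|/\eta\le1/2$, with reward $\mathbf 1\{\delta_k>0\}$. Otherwise it leads to stage $k+1$.

Stage $K+1$ is the test state.

Let $W^\circ$ have ratio $w_k$ after going at stage $k$ and ratio $v_k$ after quitting there, and let it follow $\pi^{\rm ref}$ elsewhere. This process satisfies (2.1).

We claim that from stage $k$, under any policy, $\eta R-f'(W^\circ)$ has mean $\eta/2-f'(w_{k-1})$. This is clear at the test state and after *quit*. After *go*, backward induction gives the mean $\eta/2+\delta_k-f'(w_k)$, which is the same number.

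Therefore $\mathbb E[(W-W^\circ)(\eta R-f'(W^\circ))]=0$ for all $W\in\mathcal W$. By concavity, $W^\circ$ is optimal.

After the perturbation in Lemma A.1, give the better test action ratio $w+u$ and the worse one ratio $w-u$. This raises the value by $\rho$ times the bracket in (A.5). Lemma A.1 completes the proof. ∎

We record one consequence. Suppose $n\rho\ge d$. Let $a>0$ be such that $u=\eta\gamma/a<w$ and $f''\le a$ on $[w-u,w+u]$. Then (A.5) gives

$$\mathrm{Risk}_n(N)\ge\frac{\rho\eta\gamma^2}{4a}=\frac{\eta d}{196\,an}.\tag{A.6}$$

*Proof of Theorem 2.4.* Fix $w>0$ and take

$$w_k=1+\frac{k(w-1)}K,\qquad v_k=2w_{k-1}-w_k,\qquad\beta_k=\frac12.\tag{A.7}$$

Lemma A.2 applies for large $K$, since $f'$ is uniformly continuous on compact subsets of $(0,\infty)$. Fix such a $K$ and any $a>f''(w)$. As $n\to\infty$ we have $\gamma\to0$, so (A.6) eventually applies. Taking the infimum over $a$ and $w$ proves the first claim.

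For quadratic $f$, put $\kappa=\eta/\alpha$ and $a=\alpha$.

- If $\kappa\le4$, take $K=0$. Then $w=\rho=1$ and $u\le4/7$.
- If $\kappa>4$, take $K=1$, $w=1+\kappa/4$ and $v_1=1/2$. Then $\rho=1/(2+\kappa)$ and $u\le\kappa/7<w$.

In both cases (A.6) applies whenever $n\ge(2+\kappa)d$. ∎

## B Missing Proofs from Section 3

### B.1 Proof of Lemma 3.4

**Capping at one level.** Fix a sign $s\in\{\pm1\}$ and a level $b>0$ with $s(b-1)\ge0$. Put $G_h=s(b-W_h)$ and $Z_0=\mathbf 1\{b\ne1\}$. If $Z_{h-1}=0$, set $Z_h=0$. Otherwise set

$$Z_h=Z_{h-1}\,\mathbf 1\{G_h>0\}\,\frac{G_{h-1}}{\sum_a\pi^{\rm ref}(a|x_h)\,G_h(x_h,a)_+}.$$

When $Z_{h-1}>0$, the denominator is at least $G_{h-1}>0$ by (2.1). So $Z_h\in[0,1]$, and the reference average of $Z_hG_h$ over $a_h$ is $Z_{h-1}G_{h-1}$. It follows that

$$W_h^b=b-sZ_hG_h=Z_hW_h+(1-Z_h)b$$

satisfies (2.1). It lies between $W_h$ and $b$, and $s(W^b_h-b)\le0$.

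**The cost of capping.** Write $Z=Z_H$. Convexity of $f$ gives

$$\eta\big(J_P(W)-J_P(W^b)\big)\le\mathbb E_P\big[(1-Z)\big(\eta R(W-b)-f(W)+f(b)\big)\big].$$

Since $\mathbb E_P[(1-Z)(W-b)]=\mathbb E_P[W-W^b]=0$, we may add any multiple of $W-b$ inside the inner parentheses. Add $f'(b)(W-b)$, and if $s=-1$, also subtract $\eta(W-b)$.

Let $B(W,b)=f(W)-f(b)-f'(b)(W-b)\ge0$. The modified integrand is nonpositive when $s(W-b)\le0$, and $Z=0$ otherwise. Hence

$$\eta\big(J_P(W)-J_P(W^b)\big)\le\mathbb E_P\big[\eta\,(s(W-b))_+-B(W,b)\,\mathbf 1\{s(W-b)>0\}\big].\tag{B.1}$$

**Averaging over levels.** If $f'$ never takes the value $2s\eta K$, no capping is needed on this side. Otherwise, for $0\le k\le K$, define $b_k$ by $f'(b_k)=2s\eta k$, and put $T_k=\mathbb E_P(s(W-b_k))_+$.

For $k<K$ we have $B(W,b_k)\ge2\eta\,(s(W-b_{k+1}))_+$. By (B.1), capping at $b_k$ therefore loses at most $T_k-2T_{k+1}$. Capping at $b_K$ loses at most $T_K$.

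Now average the policies $W^{b_k}$ with weights $2^k/(2^{K+1}-1)$. By concavity and telescoping, this loses at most

$$\frac{T_0}{2^{K+1}-1}\le2^{-K},$$

since $T_0\le1$.

Apply this construction with $s=1$, and then to the result with $s=-1$. The second pass only moves values toward levels $b_k\le1$, so it preserves the upper cap. Neither pass uses $P$. ∎

### B.2 Proof of Theorem 3.1

Write $a=\alpha_K$ and $L=\eta(2K+1)$. On $I_K$, the map $w\mapsto f(w)-\eta Rw$ is $a$-strongly convex and $L$-Lipschitz. The interval $I_K$ has length at most $2L/a$.

Let $W^\circ$ maximize $J_P$ over $\mathcal V$. Compare $\widehat W$ with the candidate $(\overline W+W^\circ)/2$. Strong convexity and $\mathbb E_n\ell_{\overline W}\le\mathbb E_n\ell_{W^\circ}$ give

$$\mathbb E_n\Big[\ell_{\widehat W}-\ell_{W^\circ}+\frac a4(\widehat W-\overline W)^2+\frac a{16}(\overline W-W^\circ)^2\Big]\le0.$$

Put $\zeta_V=\ell_V-\ell_{W^\circ}$ and $\lambda=a/(20L^2)$. Since $x^2/4+y^2/16\ge(x+y)^2/20$, we obtain

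$$\mathbb E_n\big[\zeta_{\widehat W}+\lambda\zeta_{\widehat W}^2\big]\le0.$$

For a fixed midpoint $V$ of two elements of $\mathcal V$, we have $|\lambda\zeta_V|\le1/10$. The inequality $e^{-x-x^2}\le1-x$ holds for $|x|\le1/2$. With Markov's inequality, it gives

$$\Pr\big(\mathbb E_n[\zeta_V+\lambda\zeta_V^2]\le0\big)\le(1-\lambda\,\mathbb E_P\zeta_V)^n\le e^{-n\lambda\,\mathbb E_P\zeta_V}.$$

Take a union bound over the at most $N^2$ midpoints. With probability at least $1-\delta$,

$$\eta\big(J_P(W^\circ)-J_P(\widehat W)\big)\le\frac{\log(N^2/\delta)}{n\lambda}.$$

Lemma 3.4 now gives the first claim.

For the second claim, define $\tilde f$ by $\tilde f''=\max\{f'',a\}$ and $\tilde f(1)=\tilde f'(1)=0$. This function is $a$-strongly convex, is at least $f$ everywhere, and equals $f$ on $I_K$. So the $\tilde f$-objective is at most $J_P$ everywhere and equals $J_P$ on $\mathcal V$. Apply Theorem 2.3 to $\tilde f$ and $\mathcal V$, and then Lemma 3.4. ∎

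### B.3 Proof of Theorem 3.2

Constants in this proof may depend on $p$ and $\eta$. The case $p=2$ follows from Theorems 2.3 and 2.4.

**Case $0<p<1$.** The reference policy has suboptimality at most $1$, which gives the upper bound.

For the lower bound, note that $f'$ is bounded above. Choose $w'>1$ with $f'(\infty)-f'(w')\le\eta/4$, and reach $w'$ by the chain (A.7). Append one stage with an arbitrarily large $w_K=w$ and a fixed $v_K<w'$ close to $w'$.

As $w\to\infty$ we have $\rho\asymp1/w$, so eventually $\gamma=1/7$. For $u=w/2$, the bracket in (A.5) is $w/14-O(w^p)$. The risk is therefore bounded below by a positive constant.

**Case $1<p<2$.** Here $f'(x)=(x^{p-1}-1)/(p-1)$, so $1/\alpha_K\asymp K^{(2-p)/(p-1)}$. Theorem 3.1 with $K=\lceil\log_2m\rceil$ gives the upper bound.

For the lower bound, put $\delta=\min\{1/3,\eta/6\}$. Define $w_k$ by $f'(w_k)=k\delta$, and take $v_k=2w_{k-1}-w_k$ and $\beta_k=1/2$.

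Then $w_k/w_{k-1}\le e^\delta\le3/2$, so $v_k\ge w_{k-1}/2$. Thus $f''$ varies by a factor of at most $3$ on $[v_k,w_k]$. It follows that $f'(w_{k-1})-f'(v_k)\le3\delta$, and Lemma A.2 applies.

Take $K=\lfloor\log_4(n/d)\rfloor$. Then $n\rho\ge d$ and $w\asymp(\log m)^{1/(p-1)}$. With $a=f''(w/2)$, we have $\eta\gamma/a\le w/2$ for large $m$. Inequality (A.6) gives the claim.

**Case $p>2$.** For $y\in(0,1]$, define $\tilde f$ as in Section B.2 with $a=y^{p-2}$. Then $0\le\tilde f-f\le y^p/2$. Theorem 2.3 gives

$$\mathrm{Risk}_n(N)\le\frac{y^p}{2\eta}+\frac{80\eta}{m\,y^{p-2}}.$$

Take $y=m^{-1/(2p-2)}$.

For the lower bound, $f'$ is Lipschitz on $[0,2]$. So (A.7) reaches every $w\in(0,1)$ with one fixed $K$, and $\rho\ge4^{-K}$. Taking $u=w$ in (A.5) gives

$$\mathrm{Risk}_n(N)\ge\frac\rho2\Big(\frac w7\sqrt{d/n}-\frac{2^{p-3}w^p}\eta\Big).$$

Choose $w^{p-1}$ to be a small constant multiple of $\sqrt{d/n}$. ∎

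### B.4 Proof of Theorem 3.3

Let

$$V=\max_{|t|\le1}\Big[\frac{1+t}4-\frac{f(1+t)+f(1-t)}{2\eta}\Big].$$

The bracket has derivative $1/4$ at $t=0$, so its maximizer satisfies $t_0\in(0,1]$. Also $V\in(1/4,1/2)$. Put $\lambda=1/(2(1-V))\in(0,1)$.

Build a chain of $K$ stages with a uniform reference policy.

- *Quit* ends the episode with reward $0$.
- *Go*, before stage $K$, leads to the next stage with probability $\lambda$. Otherwise it ends the episode with reward $1$.
- *Go*, at stage $K$, leads to a test state, whose value is $1/2$.

Since $\lambda V+1-\lambda=1/2$, backward induction shows that *go* has value $1/2$ at every stage. Every stage then has value $V$, and the optimal policy goes with probability $(1+t_0)/2$.

The reference policy and the optimal policy reach the test state with probabilities

$$\rho=\tfrac12(\lambda/2)^{K-1}\qquad\text{and}\qquad\rho^*=\rho(1+t_0)^K\asymp\rho^\theta,$$

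where

$$\theta=\frac{\log(\lambda(1+t_0)/2)}{\log(\lambda/2)}\in(0,1).$$

Take the least $K\ge1$ with $\rho\le d/n$. Then $\rho\asymp d/n$, and $\gamma=1/7$ in Lemma A.1.

After the perturbation, choose the better test action with probability $(1+t)/2$. This gains

$$\rho^*\Big[\frac t7-\frac{f(1+t)+f(1-t)}{2\eta}\Big].$$

For a small fixed $t>0$, the bracket is a positive constant. Lemma A.1 gives $\mathrm{Risk}^{\rm step}_n(N)\ge c_0(d/n)^\theta$. ∎
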